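# Accelerated Bilevel Optimization with Anytime Feasibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anytime-feasible bilevel solver keeps the norm of the lower-level gradient below a tolerance $\varepsilon$ throughout its run. The sequential QCQP method of Sharifi, Yazdandoost Hamedani and Fazlyab does so at an $O(1/k)$ rate. We show that it can need $\Omega(\varepsilon^{-1}\delta^{-2})$ iterations to reach a KKT residual $\delta$, even on infinitely smooth problems. We then give a method that uses gradients and Hessian-vector products, queries only feasible points, and benefits from smoothness. Under a Polyak–Łojasiewicz condition, it needs $\tilde O(\delta^{-7/4}+\delta^{-1}\varepsilon^{-1/3})$ oracle calls when the upper-level objective and the lower-level gradient have Lipschitz derivatives up to order two. With Lipschitz derivatives up to order $p\ge3$, it needs $\tilde O(\delta^{-5/3}+\delta^{-1}\varepsilon^{-1/(p+1)})$ calls. These bounds are optimal for deterministic methods up to logarithmic factors, and their second terms are necessary for randomized methods too. A randomized variant reaches second-order stationarity at the same cost.

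## I. Introduction

This paper asks how quickly one can find a stationary point of the bilevel optimization problem

$$\min_{x\in\mathbb R^n,\,y\in\mathbb R^m} f(x,y)\quad\text{s.t.}\quad y\in\arg\min_{y'} g(x,y') \tag{BLO}$$

if the lower-level problem must remain nearly solved at all times. This requirement arises when a solver may be interrupted and its current point used, as in real-time control.

### A. Related Work

Write $z=(x,y)$, $c=\nabla_y g$, $J=[\nabla^2_{yx}g\ \ \nabla^2_{yy}g]$ and $h=\|c\|^2$. When $g(x,\cdot)$ is convex or satisfies the Polyak–Łojasiewicz (PL) condition, (BLO) is equivalent to

$$\min_z f(z)\quad\text{s.t.}\quad z\in\mathcal M:=\{z: c(z)=0\}. \tag{1}$$

Anytime-feasible methods stay in the feasible set of the relaxation

$$f^\star_\varepsilon=\inf_z f(z)\quad\text{s.t.}\quad z\in\mathcal F:=\{z:h(z)\le\varepsilon^2\}. \tag{2}$$

We call $z$ an *$(\varepsilon,\delta)$-KKT point* of (1) if

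$$z\in\mathcal F\quad\text{and}\quad\|\nabla f(z)+J(z)^\top\nu\|\le\delta\ \text{ for some }\nu\in\mathbb R^m. \tag{3}$$

One group of methods does not enforce feasibility along the way. For a strongly convex lower level with additional smoothness, accelerated hypergradient methods need $\tilde O(\delta^{-7/4})$ calls [10], [11]. The known bounds are weaker when only $h$ is assumed to be PL. Taking $\varepsilon=\delta$, perturbed gradient descent needs $O(\delta^{-3})$ iterations [6]. The quadratic penalty method needs $\tilde O(\delta^{-3})$ first-order calls, or $\tilde O(\delta^{-2})$ second-order calls on $C^3$ data [7]. A smoothed exact penalty method needs $O(\delta^{-2})$ evaluations of the full Jacobian [8].

A second group maintains feasibility. Sharifi, Yazdandoost Hamedani and Fazlyab [1] discretize the safe gradient flow of [2] with a quadratically constrained quadratic program (QCQP) and a line search. Their method is related to moving balls [3] and is extended in [4]. For coercive $h$, their main result [1, Theorem 2] shows that the iterates $z^k$ and search directions $\Delta z^k$ satisfy

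$$h(z^K)-\varepsilon^2\le(1-\gamma)^K\big(h(z^0)-\varepsilon^2\big),\qquad \frac1K\sum_{k<K}\|\Delta z^k\|^2=O(1/K), \tag{4}$$

where $\gamma\in(0,1)$ is a line search parameter. The two-phase method of [9] also stays nearly feasible in its second phase, and it needs $O(\delta^{-2})$ evaluations for a scaled residual. The closest accelerated result is the LUR framework [5], which attains $O(\delta^{-7/4})$ with feasible iterates for inequality constraints. Its constants depend on a constraint qualification constant, which for (2) is $O(\varepsilon)$.

### B. Contributions

Suppose that $f$ has $q\in\{1,2,3\}$ Lipschitz derivatives and $c$ has $p\ge q$. We prove that the deterministic oracle complexity of reaching (3) with anytime feasibility is

$$\tilde\Theta\Big(\delta^{-\frac{3q+1}{2q}}+\delta^{-1}\varepsilon^{-\frac1{p+1}}\Big). \tag{5}$$

Our contribution concerns $p\ge2$. The case $p=1$ is kept so that the statements also cover the smoothness used in [1]. For fixed $\varepsilon$, the squared residual after $K$ calls is $\tilde O(K^{-8/7})$ when $q=2$ and $\tilde O(K^{-6/5})$ when $q=3$, compared with the best-iterate rate $O(1/K)$ implied by (4). We need neither coercivity nor a full-rank Jacobian, and we also obtain second-order stationarity. Table I gives a comparison.

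| Method | Lower level | Anytime feasible | Calls for $\varepsilon=\delta$ |
|---|---|---|---|
| Accelerated hypergradient [10], $q=2$ | strongly convex | no | $\tilde O(\delta^{-7/4})$ |
| Perturbed gradient [6] | PL ($h$) | no | $O(\delta^{-3})$ |
| Exact penalty [8] | PL ($h$) | no | $O(\delta^{-2})$ full Jacobians |
| Sequential QCQP [1], any $q$ | PL ($h$) | yes | $\Omega(\delta^{-3})$ (Proposition 1) |
| Algorithm 1, $q=2$ | PL ($h$) | yes | $\tilde O(\delta^{-7/4})$ |
| Algorithm 1, $q=3$ | PL ($h$) | yes | $\tilde O(\delta^{-5/3})$ |

*Table I. Cost of reaching an unsquared residual $\delta$.*

Several ingredients come from earlier work. Acceleration in local coordinates appears in [5], [12], and the manifold structure implied by the PL condition is studied in [15]. Predictor–corrector continuation is classical [14]. Our local solver adapts the "convex until proven guilty" method [13], which is the source of the exponent $5/3$. Our curvature test combines gradient differences [16] with a random right-hand side [17].

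The new step is to charge feasibility to the *distance travelled* by the queries. We show that a unit of distance costs $\tilde O(\varepsilon^{-1/(p+1)})$ feasible calls, that acceleration needs a total distance of only $\tilde O(1/\delta)$, and that the product of these two quantities cannot be avoided.

## II. Main Results

Fix $z^0\in\mathcal F$, integers $q\in\{1,2,3\}$ and $p\ge q$, and a constant $\Lambda\ge1$. Define

$$\mathcal S=\{z\in\mathcal F:f(z)\le f(z^0)+1\},\qquad \mathcal U=\{z:\operatorname{dist}(z,\mathcal S)<1\}.$$

**Assumption 1 (Smoothness).** On every ball contained in $\mathcal U$, the derivatives of $f$ of orders $1,\dots,q$ and those of $c$ of orders $1,\dots,p$ exist. They are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in operator norm.

**Assumption 2 (PL Condition on $h$).** $\|J(z)^\top c(z)\|\ge\|c(z)\|/\Lambda$ for all $z\in\mathcal U\cap\mathcal F$.

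**Assumption 3 (Bounded Gap).** $f(z^0)-f^\star_\varepsilon\le\Lambda$.

**Remark 1.** Assumption 2 is a local form of the condition in [1, Table I], and it holds when $g(x,\cdot)$ is uniformly strongly convex. Corollary 1 treats the weaker, qualitative condition of [1, Assumption 3]. Coercivity of $h$ fails whenever the lower level has a stationary point for every $x$. For instance, the synthetic example of [1] is not coercive, but it satisfies Assumptions 1–3 for all $p$ and $q$.

An *oracle call* at $z$, with vectors $u$ and $v$, returns $f(z)$ and $h(z)$. If $z\in\mathcal F$, it also returns $\nabla f(z)$, $c(z)$, $J(z)u$ and $J(z)^\top v$. This model includes the method of [1], whose line search uses only the values of $f$ and $h$ at trial points. We count calls and assume exact arithmetic.

Throughout, $C$ denotes constants that can be computed from $(p,\Lambda)$ alone. In particular, they do not depend on the dimension. We take $\varepsilon,\delta\in(0,\varepsilon_0]$, where $\varepsilon_0=\varepsilon_0(p,\Lambda)$ is decreased finitely many times in the proofs.

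### A. Caveat of Search Direction Selection via QCQP

For parameters $w,\alpha_b>0$, the direction $\Delta z$ of [1] minimizes $\frac12\|\Delta z+\nabla f\|^2$ subject to

$$\nabla h^\top\Delta z+\alpha_b(h-\varepsilon^2)+w\|\Delta z\|^2\le0.$$

This constraint alone forces $\|\Delta z\|\le\varepsilon\big(2\|J\|/w+\sqrt{\alpha_b/w}\big)$ at every feasible point. A short direction therefore need not indicate a small KKT residual, and additional smoothness does not help.

Fix a nonincreasing $C^\infty$ function $\chi$ that equals $-t$ for $t\le1$ and is constant for $t\ge2$.

**Proposition 1.** *Let $n=m=1$, $f=\chi(2\delta x)-y$, $g=y^2/2$ and $z^0=0$. Assumptions 1–3 hold with an absolute constant $\Lambda$. With any step sizes $t^k\in[0,t_{\max}]$, the method of [1] needs at least $\frac{w}{t_{\max}}\big(\frac1{4\varepsilon\delta^2}-1\big)$ iterations to reach (3).*

*Proof.* The assumptions are immediate from $c=y$. While $x\le1/(2\delta)$, the residual in (3) is at least $2\delta$, and the QCQP has a multiplier $\lambda\ge0$ with

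$$(1+2\lambda w)\Delta x=2\delta,\qquad(1+2\lambda w)\Delta y+2\lambda y=1.$$

Since $y\le\varepsilon$, the second equation gives $1\le(1+2\lambda w)(\Delta y+\varepsilon/w)$. Hence $\Delta x\le2\delta(\Delta y+\varepsilon/w)$. Let $K$ be the first index with $x^K>1/(2\delta)$. Multiplying by $t^k$ and summing over $k<K$ gives $x^K\le2\delta\varepsilon(1+Kt_{\max}/w)$, which proves the claim. ∎

### B. Feasible Evaluation via Continuation

Our method follows $\mathcal M$ instead of the boundary of $\mathcal F$. The next three lemmas show how to reach $\mathcal M$, parametrize it, and move along it. All lemmas are proved in the Appendix.

**Lemma 1 (Restoration).** *Let $z_0\in\mathcal S$ and $z_{i+1}=z_i-J(z_i)^\top c(z_i)/(2\Lambda^2)$. These points stay in $\mathcal F$ and converge to some $a\in\mathcal M$. The length of the path from $z_i$ onward is at most $2\Lambda^3(1-\Lambda^{-4}/4)^i\|c(z_0)\|$.*

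For $a\in\mathcal M\cap\mathcal S$, let $A=J(a)$, let $A^+$ be its pseudoinverse, and put $P=I-A^+A$ and $R=1/(8\Lambda^2)$. For $s\in\mathbb R^{n+m}$, define

$$\Gamma_s(z)=z-P(z-a-s)-A^+c(z).$$

**Lemma 2 (Local Coordinates).** *We have $\|J(z)^+\|\le\Lambda$ on $\mathcal M\cap\mathcal U$. There is a computable $L=L(p,\Lambda)\ge1$ such that the following hold on the ball $\|s\|<2R$.*

*(i) $\Gamma_s$ is a $\frac12$-contraction of $\mathcal B=\{z:\|z-a\|\le4R\}$. Its fixed point $\varphi(s)$ lies in $\mathcal M$. The map $\varphi$ is $2$-Lipschitz, and $\varphi(0)=a$.*

*(ii) The derivatives of $\varphi$ of orders $1,\dots,p$ and those of $F:=f\circ\varphi$ of orders $1,\dots,q$ are bounded by $L$ and are $L$-Lipschitz.*

*(iii) If $J(\varphi(s))v=0$, then $D\varphi(s)v=v$.*

Thus (1) is locally the unconstrained minimization of $F$. However, iterating $\Gamma_s$ is guaranteed to be feasible only when it starts within $O(\varepsilon)$ of the unknown point $\varphi(s)$. Polynomial extrapolation supplies such a start without querying higher derivatives.

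**Lemma 3 (Cost of Travel).** *Let $0<\zeta\le\varepsilon$, and suppose a point $\hat a$ with $\|\hat a-a\|\le\zeta^{3p+6}$ is known. Let $s_0=0,s_1,\dots,s_N$ be chosen adaptively with $\|s_i\|\le R$. Then all $\varphi(s_i)$, $F(s_i)$ and $\nabla F(s_i)$ can be computed with error at most $\zeta$ in*

$$C\Big(N+1+\varepsilon^{-\frac1{p+1}}\sum_{i=1}^N\|s_i-s_{i-1}\|\Big)\log^2\frac1\zeta$$

*calls. All calls, and the computed approximations of $\varphi(s_i)$, lie in $\mathcal F$.*

### C. Step Selection: Acceleration Along a Short Path

In view of Lemma 3, we need an accelerated solver that tolerates errors and whose queries form a short path. Given a radius $r$ and an accuracy $0<\eta\le r^6$, set

$$\rho=42r,\quad\alpha=10L\rho^{q-1},\quad M=L+2\alpha,\quad\theta=\sqrt{\alpha/M},\quad T=\lceil\theta^{-1}\log(1/\eta)\rceil. \tag{6}$$

In this subsection $r$ is below a threshold depending only on $(p,\Lambda)$. In particular, $50r\le R$.

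Let $\Phi$ be a function on $\{\|s\|\le R\}$ whose first and $q$-th derivatives are $L$-Lipschitz. Suppose we can compute values $\tilde\Phi$ and gradients $\tilde\nabla\Phi$ with error at most $\eta$. The *four-point step* from $s$ along a unit vector $e$ is the point with the smallest computed value among $s\pm\rho e$ and $s\pm\rho e/2$.

**Lemma 4 (Negative Curvature).** *Let $q\ge2$ and $\|s\|\le5r$. If $e^\top\nabla^2\Phi(s+t_0e)e\le-\alpha$ for some $|t_0|\le7r$, then the four-point step $s'$ satisfies $\Phi(s')\le\Phi(s)-2\alpha r^2$.*

Call a pair $(s,w)$ *bad* if

$$\tilde\Phi(s)<\tilde\Phi(w)+\tilde\nabla\Phi(w)^\top(s-w)-\tfrac\alpha2\|s-w\|^2-3\eta.$$

The four-point step of a bad pair is taken from $s$ along $(w-s)/\|w-s\|$. Write $d(s)=\tilde\nabla\Phi(s)+2\alpha s$.

> **Procedure** Local$(\Phi)$. Set $u_0=v_0=0$ and perform steps 1–3 for $t=0,\dots,T$.
>
> 1. If $\tilde\Phi(u_t)\le\tilde\Phi(0)-\alpha r^2$, return $u_t$.
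> 2. If $\|d(u_t)\|\ge3M\theta r$, return $u_t-\theta r\,d(u_t)/\|d(u_t)\|$.
> 3. If $t=T$, go to step 4. Set $w_t=(u_t+\theta v_t)/(1+\theta)$. If $(0,w_t)$ or $(u_t,w_t)$ is bad, return its four-point step. Otherwise set
> $$u_{t+1}=w_t-d(w_t)/M,\qquad v_{t+1}=(1-\theta)v_t+\theta w_t-\theta\,d(w_t)/\alpha.$$
> 4. Set $s^*=u_T-d(u_T)/M$. If $(s^*,w_t)$ is bad for some $t<T$, return its four-point step. Otherwise return $u_T$ with the flag *stationary*.

**Lemma 5 (Descent or Stationarity).** *Local$(\Phi)$ makes $O(T)$ queries. The queries and the returned point $s$ have norm at most $47r$ and form a path of length $O(r\log(1/\eta))$. Moreover:*

*(i) If $s$ is not flagged, then $\Phi(s)\le\Phi(0)-\alpha r^2/2$.*

*(ii) If $s$ is flagged, then $\|s\|\le2r$, $\Phi(s)\le\Phi(0)+\alpha r^2/2$ and $\|\nabla\Phi(s)+2\alpha s\|\le\eta^{1/3}$.*

The same procedure detects saddle points. Let $q\ge2$, $\|\bar s\|\le2r$ and $H=\nabla^2F(\bar s)$. The *curvature test* at $\bar s$ draws $b$ uniformly from the sphere of radius $\alpha r/100$ and runs Local on

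$$\Phi_b(s)=\tfrac14s^\top(H+\alpha I)s+b^\top s.$$

It approximates $Hs$ by $\eta^{-2}\big(\nabla F(\bar s+\eta^2s)-\nabla F(\bar s)\big)$, with both gradients computed to accuracy $\eta^4$. The error is at most $(L+2)\eta^2\le\eta$, as Local requires. The test *passes* if the returned point is flagged.

**Lemma 6 (Curvature Test).** *If the test does not pass, its returned point $s$ satisfies $s^\top Hs<-\alpha\|s\|^2$. If $\lambda_{\min}(H)\le-5\alpha$, the test passes with probability at most $100\sqrt{n+m}\,\eta^{1/3}/(\alpha r)$.*

### D. Convergence Analysis

Choose $r$ in (6) so that $\alpha r=\delta/8$. Then

$$r\asymp\delta^{1/q},\qquad\alpha\asymp\delta^{1-1/q},\qquad\theta\asymp\delta^{(q-1)/(2q)}. \tag{7}$$

The algorithm has two modes. The *first-order mode* is deterministic and uses $\eta=(\varepsilon\delta)^{12}$. The *second-order mode* requires $q\ge2$, takes a failure probability $\beta\in(0,1)$, and uses $\eta=(\varepsilon\delta\beta/(n+m))^{12}$. In both modes $\zeta=\eta^4$, and $\eta\le r^6$ because $r\ge\delta/(80L)$.

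We write Restore for the iteration of Lemma 1, stopped once the bound in that lemma is at most $\zeta^{3p+6}$.

> **Algorithm 1: Accelerated Continuation for BLO**
>
> Set $z^1=\text{Restore}(z^0)$. For $k=1,2,\dots$:
>
> 1. Let $\varphi$ and $F$ be defined at the limit $a^k$ of the restoration sequence that produced $z^k$. Evaluate them by Lemma 3 with $\hat a=z^k$.
> 2. Set $s=\text{Local}(F)$.
> 3. If $s$ is flagged, do the following.
>    - In first-order mode, return the computed value $\hat z$ of $\varphi(s)$.
>    - In second-order mode, run the curvature test at $s$ and return $\hat z$ if it passes. Otherwise replace $s$ by the four-point step for $F$ from $s$ along the normalized output of the test.
> 4. Apply Restore to the computed value of $\varphi(s)$ to obtain $z^{k+1}$.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 has the following properties.*

*(i) (Anytime feasibility.) Every oracle call is made in $\mathcal F$. Moreover, $h(z^k)\le\varepsilon^4$ for $k\ge1$, so the first inequality in (4) holds for every $\gamma\in[\varepsilon^2,1)$.*

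*(ii) (Descent.) We have $f(z^1)\le f(z^0)+2\Lambda^4\|c(z^0)\|$, and $f(z^{k+1})\le f(z^k)-\delta r/32$ for $k\ge1$.*

*(iii) (Complexity.) The algorithm stops after at most*

$$C\Big(\delta^{-\frac{3q+1}{2q}}+\delta^{-1}\varepsilon^{-\frac1{p+1}}\Big)\log^3\frac1\eta \tag{8}$$

*calls. Its output $\hat z$ is within $\eta$ of a point $\bar z\in\mathcal M$. Both points satisfy (3) with a common multiplier $\nu$, and $\|\nu\|\le\Lambda^2$.*

*(iv) (Second-order stationarity.) In second-order mode, with probability at least $1-\beta$,*

$$v^\top\nabla^2(f+\nu^\top c)(\bar z)\,v\ge-C\delta^{1-1/q}\|v\|^2\qquad\text{for all }v\in\ker J(\bar z).$$

*Proof.* Lemma 1 gives the bound on $f(z^1)$ and the same bound on $f(a^1)$. Both values are thus at most $f(z^0)+\frac12$.

Suppose inductively that $a^k\in\mathcal S$ and $f(z^k)\le f(z^0)+\frac12$. All evaluations of $F$ in iteration $k$ are at points of norm at most $50r\le R$, so Lemma 3 applies. If the iteration reaches step 4, then

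$$F(s)\le F(0)-\alpha r^2/2.$$

This follows from Lemma 5(i) if Local$(F)$ returned no flag, and from Lemmas 5(ii), 6 and 4 otherwise.

We have $|F(0)-f(z^k)|\le C\eta$, and $C\eta\le\alpha r^2/8$ for small $\delta$. Hence the computed value of $\varphi(s)$ lies in $\mathcal S$. By Lemma 1, both $z^{k+1}$ and $a^{k+1}$ are within $C\eta$ of $\varphi(s)$. Their objective values are therefore at most

$$f(z^k)-\alpha r^2/4=f(z^k)-\delta r/32.$$

This closes the induction and proves (ii).

Lemmas 1 and 3 show that all calls are feasible. For $k\ge1$ we have $\|c(z^k)\|\le\Lambda\eta\le\varepsilon^2$. If $\gamma\ge\varepsilon^2$, it follows that

$$h(z^k)-\varepsilon^2\le-(1-\gamma)\varepsilon^2\le(1-\gamma)^k\big(h(z^0)-\varepsilon^2\big).$$

This proves (i).

By (ii) and Assumption 3, there are at most $C/(\delta r)$ iterations. By Lemma 5, each evaluates $F$ at $O(T)$ points along a path of length $O(r\log(1/\eta))$. This includes the curvature test, whose path is scaled by $\eta^2$. Restoration takes $C\log(1/\eta)$ calls. Lemma 3 thus bounds the cost of one iteration by

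$$C\big(\theta^{-1}+r\varepsilon^{-1/(p+1)}\big)\log^3(1/\eta).$$

Multiplying by $C/(\delta r)$ and using (7) gives (8).

Let $s$ be the final flagged point and $\bar z=\varphi(s)$. Lemma 5(ii) gives $\|\nabla F(s)\|\le4\alpha r+\eta^{1/3}\le3\delta/4$. Set $\nu=-(J(\bar z)^+)^\top\nabla f(\bar z)$, so that $\|\nu\|\le\Lambda^2$. The vector $v=\nabla f(\bar z)+J(\bar z)^\top\nu$ is the projection of $\nabla f(\bar z)$ onto $\ker J(\bar z)$. By Lemma 2(iii),

$$\|v\|^2=\nabla f(\bar z)^\top v=\nabla F(s)^\top v,$$

so $\|v\|\le3\delta/4$. Passing from $\bar z$ to $\hat z$ changes the residual by at most $C\eta\le\delta/4$. This proves (iii).

There are at most $C\delta^{-2}$ curvature tests, each using a fresh vector $b$. By Lemma 6, each has conditional probability at most $800\beta\delta^3$ of passing when $\lambda_{\min}(H)\le-5\alpha$. Hence $\nabla^2F(s)\succeq-5\alpha I$ with probability at least $1-\beta$. Put $\mathcal L=f+\nu^\top c$. Since $c\circ\varphi=0$, we have $F=\mathcal L\circ\varphi$. For any $v\in\ker J(\bar z)$, Lemma 2 then gives

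$$v^\top\nabla^2\mathcal L(\bar z)v=v^\top\nabla^2F(s)v-\nabla\mathcal L(\bar z)^\top D^2\varphi(s)[v,v]\ge-(5\alpha+L\delta)\|v\|^2.$$

Together with (7), this proves (iv). ∎

**Remark 2 (Unknown Constants).** As in [1], problem constants are not needed if infeasible trial points may be tested and rejected. Run the first-order mode from $z^0$ with the guesses $1,2,4,\dots$ for $\Lambda$. Abandon a run as soon as it makes an infeasible call, violates (ii), exceeds (8), or returns a point that fails (3). For the last check, the filter (9) applied to $J(\hat z)$ gives $\nu$ to accuracy $\eta$ when the guess is valid. For small $\varepsilon$ and $\delta$, the first guess that is at least $\Lambda$ succeeds. The total cost has the form (8), and at most $\lceil\log_2\Lambda\rceil$ calls are infeasible.

The proof of Theorem 1 never uses that $c$ is a gradient. This lets us drop the PL condition when $\varepsilon$ is fixed, by means of the logarithmic slack coordinate of [5].

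**Corollary 1.** *As in [1], suppose that $h$ is coercive and that $\nabla h\ne0$ wherever $h>0$. Let $f$ and $c$ have locally Lipschitz $q$-th derivatives. Fix any $\varepsilon>0$ and any $z^0$ with $h(z^0)<\varepsilon^2$. For small $\delta$, one can find in $\tilde O(\delta^{-(3q+1)/(2q)})$ calls, all in $\mathcal F$, a point $z\in\mathcal F$ for which some $\lambda\ge0$ satisfies*

$$\|\nabla f(z)+\lambda\nabla h(z)\|\le\delta,\qquad\lambda\big(\varepsilon^2-h(z)\big)=O(\delta).$$

*Here the constants may depend on the instance and on $\varepsilon$.*

*Proof.* Introduce a scalar $u$ and define

$$f_1(z,u)=f(z)+2\delta u,\qquad c_1(z,u)=h(z)+e^{-u}-\varepsilon^2+\delta.$$

Use the tolerance $\delta$ for $c_1$, and choose $u^0$ so that $c_1(z^0,u^0)=0$. The value $u^0$ stays bounded as $\delta\to0$.

If $|c_1|\le\delta$, then $\varepsilon^2-2\delta\le h+e^{-u}\le\varepsilon^2$. Thus $z$ lies in the compact set $\mathcal F$, and $u\ge-\log\varepsilon^2$. For $\delta\le\varepsilon^2/4$, at least one of $h$ and $e^{-u}$ is at least $\varepsilon^2/4$, so $\nabla c_1=(\nabla h,-e^{-u})$ is bounded away from zero. Assumptions 1–3 therefore hold for $(f_1,c_1)$ with $p=q$ and with $\Lambda$ independent of $\delta$.

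Theorem 1 gives the call bound, in which the first term of (8) dominates. It also gives a multiplier $\lambda$ with $|\lambda|\le\Lambda^2$, $\|\nabla f+\lambda\nabla h\|\le\delta$ and $|2\delta-\lambda e^{-u}|\le\delta$. Hence $\lambda>0$ and $\lambda(\varepsilon^2-h)\le\lambda(e^{-u}+2\delta)\le(3+2\Lambda^2)\delta$. ∎

This is the KKT residual used in [5]. For $q=3$, the corollary lowers the exponent for problem (2) from $7/4$ to $5/3$.

### E. Optimality of the Rate

**Theorem 2.** *For each $p$ there is a constant $\Lambda$ such that the following hold for all small $\varepsilon$ and $\delta$, over instances satisfying Assumptions 1–3.*

*(i) Any randomized method that returns an $(\varepsilon,\delta)$-KKT point with probability at least $1/2$ needs $\Omega(\delta^{-1}\varepsilon^{-1/(p+1)})$ calls in the worst case. This remains true if $g(x,\cdot)$ is a strongly convex quadratic and feasible calls return all derivatives of $f$ and $g$.*

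*(ii) Any deterministic method also needs $\Omega(\delta^{-(3q+1)/(2q)})$ calls.*

*Proof.* See the Appendix. ∎

Theorems 1 and 2 together establish (5).

## III. Conclusion

We showed that anytime feasibility in bilevel optimization is compatible with rates faster than $O(1/k)$ and with second-order guarantees. Up to logarithms, its cost over unconstrained optimization is the additive term $\delta^{-1}\varepsilon^{-1/(p+1)}$, which shrinks as the lower level becomes smoother. The faster rates require more smoothness than [1] assumes, and Theorem 2 shows that this is necessary. Our method has inner loops and relies on high-precision differences, and we have not tested it numerically. Whether a single-loop method can achieve the same bounds remains open.

## IV. Appendix

### A. Proofs for Feasible Evaluation

**Proof of Lemma 1.** Suppose $z_i$ is feasible and the step $\Delta=-J^\top c/(2\Lambda^2)$ stays in the open unit ball around $z_0$. By $\|J\|\le\Lambda$ and Assumption 2,

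$$\|c+J\Delta\|^2\le\|c\|^2-\frac{3\|J^\top c\|^2}{4\Lambda^2}\le\Big(1-\frac3{4\Lambda^4}\Big)\|c\|^2.$$

Also $\|\Delta\|\le\|c\|/(2\Lambda)$, so the Taylor remainder is at most $\|c\|^2/(8\Lambda)\le\|c\|/(8\Lambda^4)$. Hence $\|c(z_{i+1})\|\le(1-\Lambda^{-4}/4)\|c(z_i)\|$. Summing the step lengths gives the stated bound. Since $2\Lambda^3\varepsilon<1$, induction shows that all steps stay in the unit ball. The sequence converges, and $c$ vanishes at its limit. ∎

**Proof of Lemma 2.** Let $z\in\mathcal M\cap\mathcal U$, and let $v$ be a unit right singular vector of $J(z)$ with singular value $\sigma>0$. At $z+tv$ with $t\downarrow0$, we have $\|c\|=t\sigma+o(t)$ and $\|J^\top c\|=t\sigma^2+o(t)$. Assumption 2 gives $\sigma\ge1/\Lambda$, so $\|J(z)^+\|\le\Lambda$.

(i) The derivative of $\Gamma_s$ is $E(z)=A^+(A-J(z))$, and $\|E(z)\|\le4R\Lambda^2=\frac12$ on $\mathcal B$. Since $\Gamma_s(a)=a+Ps$, the map is a contraction of $\mathcal B$ into itself. It is $1$-Lipschitz in $s$, so its fixed point is $2$-Lipschitz, and $\varphi(0)=a$.

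At $z=\varphi(s)$, the orthogonal vectors $P(z-a-s)$ and $A^+c(z)$ sum to zero. Thus both vanish, and $A^\top c(z)=0$. If $z\in\mathcal F$, then

$$\|c(z)\|/\Lambda\le\|(J(z)-A)^\top c(z)\|\le\|c(z)\|/(2\Lambda),$$

so $c(z)=0$. The continuous function $s\mapsto\|c(\varphi(s))\|$ therefore takes no value in $(0,\varepsilon]$. It vanishes at $0$, so it vanishes on the whole ball.

(ii) By the implicit function theorem, $\varphi$ is $C^p$ and

$$D\varphi(s)=(I-E(\varphi(s)))^{-1}P.$$

The inverse has norm at most $2$. Repeated differentiation writes each $D^j\varphi$, $j\le p$, as a finite sum of compositions of this inverse, $P$, $A^+$ and derivatives of $c$ of order at most $j$. All factors are bounded and Lipschitz with constants depending only on $\Lambda$, and the number of terms depends only on $j$. The chain rule gives the claim for $F$.

(iii) If $J(\varphi(s))v=0$, then $(I-E(\varphi(s)))v=Pv$. Hence $D\varphi(s)v=v$. ∎

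**Proof of Lemma 3.** Put $\xi=\zeta^{p+2}$. Then $\|\hat a-a\|\le\xi^3$ and $\hat a\in\mathcal F$.

*Pseudoinverse.* With $j_0=\lceil3\Lambda^4\log(1/\xi)\rceil$, define the Landweber filter

$$Q(X)=\Lambda^{-2}\sum_{j=0}^{j_0-1}(I-\Lambda^{-2}X^\top X)^jX^\top. \tag{9}$$

The nonzero singular values of $A$ lie in $[1/\Lambda,\Lambda]$, so $\|Q(A)-A^+\|\le\Lambda(1-\Lambda^{-4})^{j_0}\le\Lambda\xi^3$. If $\|X\|\le\Lambda$, the matrix in parentheses in (9) has norm at most one, and telescoping gives $\|Q(X)-Q(A)\|\le j_0^2\|X-A\|$. Hence $\hat Q=Q(J(\hat a))$ satisfies $\|\hat Q-A^+\|\le\xi^2$. A product with $\hat Q$ or $\hat Q^\top$ costs $O(j_0)$ calls at $\hat a$.

In all computations we replace $a$, $A$, $A^+$ and $P$ by $\hat a$, $J(\hat a)$, $\hat Q$ and $I-\hat QJ(\hat a)$. For $z\in\mathcal B\cap\mathcal F$, this evaluates $\Gamma_s(z)$ with error at most $C\xi^2$.

*Corrector.* Let $\|s\|\le R$. The ball of radius $\varepsilon/\Lambda$ around $\varphi(s)$ lies in $\mathcal B\cap\mathcal F$. Start the inexact iteration of $\Gamma_s$ anywhere in this ball. The distances $e_i$ to $\varphi(s)$ satisfy $e_{i+1}\le e_i/2+C\xi^2$. The iterates therefore stay in the ball and reach accuracy $\xi$ in $C\log(1/\xi)$ steps. This takes $C\log^2(1/\zeta)$ feasible calls.

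*Predictor.* Set $\ell=(\varepsilon/(2\Lambda L))^{1/(p+1)}$. Suppose $\varphi(s)$ is known to accuracy $\xi$, and let $\|s'\|\le R$ and $\|s'-s\|\le\ell$. Consider the curve $\omega(t)=\varphi(s+t(s'-s))$ on $[0,1]$ and the nodes $t_j=j\varepsilon$ for $j=0,\dots,p$.

The known point is within $\xi+2p\varepsilon\ell\le\varepsilon/\Lambda$ of each $\omega(t_j)$. The corrector thus computes all $\omega(t_j)$ to accuracy $\xi$. Extrapolate these values to $t=1$ with the Lagrange polynomial of degree $p$.

Since $\omega^{(p)}$ is $L\ell^{p+1}$-Lipschitz, the extrapolation error for exact data is at most

$$\frac{L\ell^{p+1}}{(p+1)!}\prod_{j=0}^p(1-t_j)\le\frac{\varepsilon}{2\Lambda}.$$

Each Lagrange weight has modulus at most $\varepsilon^{-p}$. The data errors therefore add at most $(p+1)\varepsilon^{-p}\xi\le(p+1)\varepsilon^2\le\varepsilon/(2\Lambda)$. So the prediction is within $\varepsilon/\Lambda$ of $\varphi(s')$, and the corrector improves it to accuracy $\xi$.

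Initially $\varphi(0)$ is known through $\hat a$. We pass from $s_{i-1}$ to $s_i$ along the segment between them in $\lceil\|s_i-s_{i-1}\|/\ell\rceil$ such moves. Each move uses at most $p+2$ corrector runs.

*Values and gradients.* Evaluating $f$ at the computed point gives $F(s)$ with error at most $\Lambda\xi$. For the gradient, use

$$\nabla F(s)=P\sum_{j\ge0}\big(E(\varphi(s))^\top\big)^j\,\nabla f(\varphi(s)).$$

The computed versions of $P$, $E$ and $\nabla f$ have error at most $C\xi$, and $\|E\|\le\frac12$. Truncating after $C\log(1/\xi)$ terms gives error at most $C\xi\le\zeta$. This takes $C\log^2(1/\zeta)$ calls, all at $\hat a$ or at the computed point. Adding the costs proves the lemma. ∎

### B. Proofs for Step Selection

Since $\rho\le1$, (6) gives $\alpha\ge r^2$, $M\le21L$ and $r\le\theta\le1$. For small $r$ we therefore have

$$8\eta/\theta\le8r^5\le\alpha r^2/2. \tag{10}$$

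**Proof of Lemma 4.** Let $\pi(t)=a_1t+a_2t^2+a_3t^3$ be the degree-$q$ Taylor polynomial of $\Phi(s+te)-\Phi(s)$, with $a_3=0$ if $q=2$. On $[-\rho,\rho]$, its error is at most $L\rho^{q+1}=\alpha\rho^2/10$, and the error of its second derivative is at most $L\rho^{q-1}=\alpha/10$. Since $6|t_0|\le\rho$,

$$2a_2-|a_3|\rho\le\pi''(t_0)\le-0.9\alpha.$$

By the triangle inequality,

$$\begin{aligned}\min_\pm\pi(\pm\rho)+2\min_\pm\pi(\pm\rho/2)&=\tfrac32a_2\rho^2-|a_1\rho+a_3\rho^3|-|a_1\rho+\tfrac14a_3\rho^3|\\&\le\tfrac34\rho^2(2a_2-|a_3|\rho).\end{aligned}$$

One of the four points thus has $\pi\le-0.225\alpha\rho^2$, and there $\Phi\le\Phi(s)-\alpha\rho^2/8$. Selecting by computed values loses at most $2\eta$. The claim follows from $\rho=42r$ and (10). ∎

**Proof of Lemma 5.** Let $G(s)=\Phi(s)-\Phi(0)+\alpha\|s\|^2$. Its gradient is $M$-Lipschitz, and $\|d-\nabla G\|\le\eta$. Define

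$$V_t(s)=G(u_t)-G(s)+\tfrac\alpha2\|v_t-s\|^2.$$

*One update.* Drop the index $t$ and write $d=d(w_t)$. If $(s,w)$ is not bad and $\|d\|\le M$, then

$$G(s)\ge G(w)+d^\top(s-w)+\tfrac\alpha2\|s-w\|^2-5\eta,\qquad G(u_{t+1})\le G(w)-\frac{\|d\|^2}{2M}+\eta. \tag{11}$$

Convexity of the squared norm, together with $\theta(v-w)=w-u$ and $\theta^2/\alpha=1/M$, gives

$$\begin{aligned}\tfrac\alpha2\|v_{t+1}-s\|^2\le{}&(1-\theta)\big[\tfrac\alpha2\|v-s\|^2+d^\top(u-w)\big]\\&+\theta\big[\tfrac\alpha2\|s-w\|^2+d^\top(s-w)\big]+\frac{\|d\|^2}{2M}.\end{aligned}$$

Add the second inequality of (11), and apply the first one at $u$ and at $s$. If neither $(u_t,w_t)$ nor $(s,w_t)$ is bad, we obtain

$$V_{t+1}(s)\le(1-\theta)V_t(s)+6\eta. \tag{12}$$

*Path length.* We show by induction that $V_t(0)\le6\eta/\theta$, starting from $V_0(0)=0$. If step 1 does not return, the induction hypothesis and (10) give

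$$\alpha\|u_t\|^2+\tfrac\alpha2\|v_t\|^2\le6\eta/\theta+\alpha r^2+2\eta\le2\alpha r^2.$$

Thus $u_t$, $v_t$ and $w_t$ have norm at most $2r$, and $\|w_t-u_t\|\le4\theta r$. If step 2 does not return either, then

$$\|d(w_t)\|\le7M\theta r+2\eta\le8M\theta r\le M.$$

So whenever the update is made, $\|u_{t+1}-w_t\|\le8\theta r$, and (12) at $s=0$ continues the induction.

The path $u_0,w_0,u_1,\dots$ therefore has length at most $12\theta rT=O(r\log(1/\eta))$ and stays within $10r$ of the origin. We also have $\|s^*\|\le5r$. The remaining $O(1)$ points have norm at most $5r+\rho=47r$, so they add $O(r)$ to the length.

*Returns without a flag.* The induction gives $G(u_t)\le6\eta/\theta$. If step 4 is reached, the descent lemma gives

$$G(s^*)\le G(u_T)-\frac{\|d(u_T)\|^2}{2M}+\eta. \tag{13}$$

By (10), we thus have $\Phi\le\Phi(0)+\alpha r^2/2$ at $0$, at every $u_t$, and at $s^*$. There are three kinds of return.

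- A return in step 1 satisfies (i) because $2\eta\le\alpha r^2/2$.
- A point $s$ returned in step 2 satisfies $G(s)\le G(u_t)-\frac52M\theta^2r^2+\eta\le-2\alpha r^2$, which implies (i).
- A bad pair $(s,w)$ has $\|s-w\|\le7r$, so the exact data satisfy $\Phi(s)<\Phi(w)+\nabla\Phi(w)^\top(s-w)-\frac\alpha2\|s-w\|^2$. For $q=1$ this is impossible, since $\alpha=10L$. For $q\ge2$, Taylor's theorem gives curvature below $-\alpha$ along the segment from $s$ to $w$, and Lemma 4 yields (i).

*Return with a flag.* Only the gradient bound remains. In this case (12) holds at $s=s^*$ for all $t<T$. Step 2 did not return at $t=0$, so $\|\nabla G(0)\|\le4Mr$. It follows that $V_0(s^*)\le45Mr^2\le M$. Using $(1-\theta)^T\le\eta$ and (13),

$$\frac{\|d(u_T)\|^2}{2M}-\eta\le V_T(s^*)\le M\eta+6\eta/\theta.$$

Since $1/\theta\le\eta^{-1/6}$, we conclude that $\|\nabla G(u_T)\|\le C\eta^{5/12}\le\eta^{1/3}$. ∎

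**Proof of Lemma 6.** For $q\ge2$ and small $r$ we have $\alpha\le L$, so Lemma 5 applies to $\Phi_b$. An unflagged point $s$ satisfies

$$\tfrac14s^\top(H+\alpha I)s\le-\alpha r^2/2+47r\|b\|<0.$$

This proves the first claim.

Now let $e$ be a unit eigenvector of $H$ with eigenvalue at most $-5\alpha$, and let $G=\Phi_b+\alpha\|\cdot\|^2$. Then $e^\top\nabla G(s)=e^\top b-\mu e^\top s$ for some $\mu\ge0$. Suppose $|e^\top b|>\eta^{1/3}$, and choose the sign of $e$ so that $e^\top b<0$.

Whenever $e^\top s\ge0$, we have $e^\top d(s)\le e^\top b+\eta<0$. By induction, $e^\top u_t$, $e^\top v_t$ and $e^\top w_t$ are all nonnegative. If $u_T$ is reached, then $\|\nabla G(u_T)\|\ge|e^\top b|>\eta^{1/3}$, and Lemma 5(ii) rules out the flag. The second claim follows from the standard bound $\Pr(|e^\top b|\le t\|b\|)\le t\sqrt{n+m}$. ∎

### C. Proof of Theorem 2

(i) As in the chain constructions of [18], [20], we hide a sequence of random directions. Here they are placed in the bends of the lower-level solution curve.

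*The instance.* Fix a $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put

$$\ell=\varepsilon^{1/(p+1)},\qquad N=\lfloor1/(2\delta\ell)\rfloor,\qquad m_0=3N^2.$$

Draw independent uniform unit vectors $u_1,\dots,u_N\in\mathbb R^{m_0}$. For $x\in\mathbb R$ and $y\in(\mathbb R^{m_0})^N$, define

$$\phi_i(x)=2\varepsilon\,\psi(x/\ell-i+1)\,u_i,\qquad g(x,y)=\tfrac12\|y-\phi(x)\|^2,\qquad f(x,y)=\chi(2\delta x),$$

where $\phi=(\phi_1,\dots,\phi_N)$, and take $z^0=0$.

At each $x$, at most one block of $\phi$ has nonzero derivatives. Hence $\|\phi^{(j)}\|\le2\varepsilon\ell^{-j}\|\psi^{(j)}\|_\infty$. For $1\le j\le p+1$ this is bounded by a constant depending only on $p$, and $\|\phi'\|\le1$ for small $\varepsilon$. Since $J=[-\phi'\ \ I]$, Assumptions 1–3 hold with $\Lambda$ depending only on $p$.

The vector $(1,\phi'(x))$ lies in $\ker J$. For $x<N\ell$, taking the inner product with it shows that the residual in (3) is at least $2\delta/\sqrt2>\delta$. A successful output must therefore be feasible and have $x\ge N\ell$.

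*One bend per call.* Consider a method that makes fewer than $N$ calls. Pad its run with dummy calls and regard its output as call $N$. Denote call $t$ by $(x^t,y^t)$.

Run the method against a censored oracle that returns only $f$ and $h$ whenever $x^t\ge t\ell$. In this run, let $B_t$ be the event that call $t$ is feasible and $x^t\ge t\ell$. If no $B_t$ occurs, the censored and true runs coincide and the method fails.

Fix $t$, and condition on the random seed and on all $u_i$ with $i\ne t$. Derivatives returned at a call $j<t$ do not involve $u_t$, because there $x^j<(t-1)\ell$. The value of $h$ depends on $u_t$ only through $u_t^\top y^j_t$, where $y^j_t$ is block $t$ of $y^j$.

Apply Gram–Schmidt to $y_t^1,\dots,y_t^t$, adding a new direction by a fixed rule whenever a vector is dependent on the earlier ones. This gives orthonormal vectors $e_1,\dots,e_t$, with each $e_j$ determined by $e_1^\top u_t,\dots,e_{j-1}^\top u_t$. Given those numbers, the remaining component of $u_t$ is uniform on a sphere in the orthogonal complement of $e_1,\dots,e_{j-1}$. By induction, $(e_j^\top u_t)_{j\le t}$ has the law of the first $t$ coordinates of $u_t$. Therefore

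$$\mathbb E\sum_{j\le t}(e_j^\top u_t)^2=t/m_0.$$

On $B_t$ we have $\|y_t^t-2\varepsilon u_t\|\le\varepsilon$. Then $u_t$ is within $\frac12$ of the span of $e_1,\dots,e_t$, so the sum above is at least $\frac34$. Markov's inequality gives $\Pr(B_t)\le4t/(3m_0)$. The success probability is thus at most $4N^2/(3m_0)=4/9$. By averaging, the same bound holds for some fixed choice of $u_1,\dots,u_N$.

(ii) We use the following known result. Consider unconstrained functions whose initial gap and whose Lipschitz constants for the derivatives of orders $1,\dots,q$ are bounded by an absolute constant. In sufficiently high dimension, every deterministic method using values and gradients needs $\Omega(\delta^{-(3q+1)/(2q)})$ queries on some such function $f_0$ to reach $\|\nabla f_0\|\le\delta$. This is due to [18] for $q=1$ and to Zhou [19] for $q=2,3$; see also [11, Section 1.1].

Take $f(x,y)=f_0(x)$, $g=y^2/2$ and $y^0=0$. If $L_1$ is the Lipschitz constant of $\nabla f_0$, then $\|\nabla f_0\|^2\le2L_1(f_0-\inf f_0)$. This bounds the gradient on $\mathcal S$, and hence on $\mathcal U$, so Assumptions 1–3 hold. Each oracle call can be answered with one query to $f_0$, and (3) implies $\|\nabla f_0(x)\|\le\delta$. ∎

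## References

[1] S. Sharifi, E. Yazdandoost Hamedani and M. Fazlyab, "Sequential QCQP for bilevel optimization with line search," arXiv:2505.14647, 2025.

[2] S. Sharifi, N. Abolfazli, E. Yazdandoost Hamedani and M. Fazlyab, "Safe gradient flow for bilevel optimization," arXiv:2501.16520, 2025.

[3] A. Auslender, R. Shefi and M. Teboulle, "A moving balls approximation method for a class of smooth constrained minimization problems," *SIAM J. Optim.*, 2010.

[4] J. Wang and M. Fazlyab, "Anytime-feasible first-order optimization via safe sequential QCQP," arXiv:2511.19675, 2025.

[5] X. Jiang, C. He, J. Li, M. Hong and S. Zhang, "LUR framework: Solving nonconvex inequality-constrained problems with unconstrained algorithms at their optimal rates," arXiv:2612.12556, 2026.

[6] N. Abolfazli, S. Sharifi, M. Fazlyab and E. Yazdandoost Hamedani, "Perturbed gradient descent via convex quadratic approximation for nonconvex bilevel optimization," arXiv:2504.17215, 2025.

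[7] F. Goyens and G. N. Grapiglia, "Complexity of quadratic penalty methods with adaptive accuracy under a PL condition for the constraints," arXiv:2601.02134, 2026.

[8] S. Zuo, Q. Lin, W. Liu and Y. Xu, "First-order smoothed exact-penalty methods for equality-constrained regularized nonconvex optimization," arXiv:2611.19887, 2026.

[9] C. Cartis, N. I. M. Gould and Ph. L. Toint, "On the complexity of finding first-order critical points in constrained nonlinear optimization," *Math. Program.*, vol. 144, 2014; corrigendum, vol. 161, 2017.

[10] H. Yang, L. Luo, C. J. Li and M. I. Jordan, "Accelerating inexact hypergradient descent for bilevel optimization," preprint, 2023.

[11] L. Chen, K. Ji and J. Zhang, "On the condition number dependency in bilevel optimization," arXiv:2511.22331, version of August 2026.

[12] C. Criscitiello and N. Boumal, "An accelerated first-order method for non-convex optimization on manifolds," *Found. Comput. Math.*, 2023.

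[13] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "'Convex until proven guilty': Dimension-free acceleration of gradient descent on non-convex functions," *ICML*, 2017.

[14] E. L. Allgower and K. Georg, *Numerical Continuation Methods: An Introduction*, Springer, 1990.

[15] Q. Rebjock and N. Boumal, "Fast convergence to non-isolated minima: Four equivalent conditions for $C^2$ functions," *Math. Program.*, 2024.

[16] Z. Allen-Zhu and Y. Li, "Neon2: Finding local minima via first-order oracles," *NeurIPS*, 2018.

[17] C. W. Royer, M. O'Neill and S. J. Wright, "A Newton-CG algorithm with complexity guarantees for smooth unconstrained optimization," *Math. Program.*, 2020.

[18] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[19] Zhou, preprint on block-chain lower bounds for first-order methods under higher-order smoothness, 2026; reference [75] of [11].

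[20] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.
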